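\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper, margin=1in]{geometry}

\title{Ensemble computation with subtraction:\\ a subcubic Hough transform for arbitrary sparse patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\Z{\mathbb Z}
\newcommand\Lens{\mathcal L}
\newcommand\mupm{\mu^{\pm}}
\newcommand\ent{\mathsf H}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\begin{document}
\maketitle

\begin{abstract}
It is proved that, once subtraction is allowed, a subcubic Hough transform requires no geometric structure in the patterns. Take any $n$ patterns on an $n\times n$ image, each with at most $n^{2-\varepsilon}$ pixels. The exact sums over all their vertical shifts are computed by a circuit of $O(n^{3-\delta})$ additions and subtractions, where $\delta>0$ depends only on $\varepsilon>0$. No such bound holds for patterns with $n^{2-o(1)}$ pixels. For graphs of arbitrary functions, that is, for delay-and-sum with an arbitrary table of integer delays, $O(n^{2.99})$ operations suffice. With additions alone the worst case for function graphs is cubic, and Khanipov's $O(n^3/\log n)$ bound for families with similar consecutive patterns is optimal. The construction is explicit, but its constants are far too large for practical use.
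\end{abstract}

\section{Introduction}

The Hough transform sums an image over every pattern of a given family. In the shift-elevation parametrization the family consists of a few \emph{base patterns} $P_0,\dots,P_{E-1}$ and all their vertical shifts. For an image $u$ of width $w$ and height $h$, with shifts taken cyclically, the required sums are
\begin{equation}\label{ht_eq}
HT(u)\colon (e,s)\mapsto\sum_{(x,y)\in P_e}u_{x,\,(y+s)\bmod h},\qquad 0\le e<E,\quad 0\le s<h .
\end{equation}
The classical transform takes digital straight lines as base patterns. Other curves and filled shapes give generalized transforms. If each $P_e$ is the graph of a function $f_e$, then (\ref{ht_eq}) is the delay-and-sum operation of signal processing: column $x$ is a recorded signal and $f_e(x)$ is its delay in the $e$-th output.

Let $w=h=E=n$ for the moment. Direct summation over lines takes $\Theta(n^3)$ additions. Approximations to lines can be handled in nearly quadratic size~\cite{brady,kn}. For exact digital lines, Khanipov~\cite{kh} obtained $O(n^3/\log n)$ additions, and Nikolaev et al.~\cite{nik} lowered this to $O(n^{8/3})$. The latter bound depends on the small number of distinct digital segments. Khanipov's argument is much more general: it covers all function graphs for which every difference $f_{e+1}-f_e$ takes a bounded number of values. He asked for an extension to shift-invariant families whose patterns are not function graphs~\cite[section~6]{kh}, and also raised the question of what subtraction changes~\cite{khlow}.

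For unstructured base patterns there are two standard methods. Direct summation costs $h$ times the total number of pixels in the base patterns. A fast Fourier transform (FFT) along the columns leaves a separate $E\times w$ matrix at each of $h$ frequencies and costs at least $wEh$. Both are cubic as soon as the patterns have $n$ pixels each. To our knowledge, no bound of the form $O(n^{3-\delta})$ has been published even for the class of function graphs treated in~\cite{kh}.

This paper gives such a bound for every polynomially sparse family. Let $V$ be the total number of maximal vertical runs of pixels in the base patterns, which is at most the total number of their pixels. Theorem~\ref{main_thm} states that for every $0<\varepsilon\le1$ there is $\delta>0$ such that, whenever $w,E\ge h^\varepsilon$, the sums (\ref{ht_eq}) are computed by a circuit with
\begin{equation}\label{intro_bound}
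O\bigl(Vh^{\varepsilon}+wEh^{1-\delta}\bigr)
\end{equation}
additions and subtractions. The circuit depends on the patterns, and the cost of building it is not counted. On a square image this locates the threshold of subcubic complexity: the worst case over patterns of a given size is $n^{3-\Omega(1)}$ if and only if that size is $n^{2-\Omega(1)}$ (corollary~\ref{threshold_cor}). For $V=O(n^2)$, which includes arbitrary function graphs, circles and convex shapes, theorem~\ref{graph_thm} gives the explicit bound $O(n^{2.99})$. Subtraction cannot be dropped from either theorem: with additions only, the $n^3/\log n$ of~\cite{kh} is optimal for its class (proposition~\ref{monotone_prop}).

The idea behind (\ref{intro_bound}) is to split the Fourier transform of the patterns into a sparse part and several parts of low rank. The sparse part is applied directly. In each low-rank part many frequencies share the same matrices, so fast rectangular matrix multiplication applies. Splittings of this kind were discovered for the Walsh--Hadamard matrix by Alman and Williams~\cite{aw}, and extended to Kronecker powers by Alman~\cite{alman} and Kivva~\cite{kivva}. For the cyclic Fourier matrix, the theorem of Dvir and Liu~\cite{dl} reduces the rank by a subpolynomial factor, which is not enough here. Writing a shift in $k$ digits turns the Fourier matrix into a Kronecker power, but the usual treatment of carries loses a factor of about $2^k$, which is more than the splitting gains. We avoid this loss by cutting only the image into short pieces, so that the patterns need very little padding.

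The closest algorithmic result is due to Alman and Vassilevska Williams~\cite{avw}. They compute selected entries of a thin matrix product by pruning Coppersmith's algorithm~\cite{cop}, and thereby solve 3SUM in truly subquadratic time. The exponent $2.99$ comes from a reduction to their technique, with parameters chosen for our problem. The general bound (\ref{intro_bound}) uses only the unpruned algorithm. Subsequent work has accelerated selected entries of subset convolutions~\cite{cimy} and sums of convolutions of sparse vectors~\cite{ham}. In our problem only the patterns are sparse, while the whole image and the whole output are dense.

Section~\ref{facts_sec} fixes the notation. Section~\ref{ens_sec} translates the problem into polynomials and proves two lower bounds. Section~\ref{tools_sec} proves the two known algebraic tools in the integral form that we need. Section~\ref{main_sec} builds the circuits and proves the theorems, and section~\ref{disc_sec} discusses their limits.

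\section{Notation and auxiliary facts}\label{facts_sec}

We write $I_d=\{0,\dots,d-1\}$ and denote the Kronecker product by $\otimes$. The binary entropy function is $\ent$. For integers $0\le i\le\ell/2$ it satisfies
\begin{equation}\label{entropy_eq}
\frac{2^{\ell\,\ent(i/\ell)}}{\ell+1}\le\binom\ell i\le\sum_{j\le i}\binom\ell j\le 2^{\ell\,\ent(i/\ell)} .
\end{equation}

A \emph{circuit} is a sequence of \emph{gates}. Each gate is the sum or the difference of two inputs or earlier gates, not necessarily distinct. Every gate thus computes an integer linear form in the inputs, and the circuit is valid for pixel values in any abelian group.

It is convenient to work with linear forms over a larger ring $R$. This will be either $\Z[\zeta]$, for a root of unity $\zeta$ of fixed order, or a polynomial ring $\Z[v]$. An \emph{$R$-operation} adds or subtracts two such forms, or multiplies one by a constant from $R$. The \emph{norm} of a constant is the least sum of absolute values of the coefficients of an integer polynomial representing it. The norm is subadditive and submultiplicative.

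\begin{proposition}\label{ring_prop}
Suppose all constants have norm at most $C\ge2$.
\begin{enumerate}
\item A $\Z[\zeta]$-operation takes $O(\log C)$ gates.
\item A $\Z[v]$-operation on operands of degree less than $d$ in $v$ takes $O(d\log^{O(1)}(dC))$ gates.
\end{enumerate}
\end{proposition}
\begin{proof}
Multiplication by an integer of absolute value at most $C$ takes $O(\log C)$ gates by repeated doubling. Store a form over $\Z[\zeta]$ by its coordinates in the power basis. Multiplication by a constant is then an integer matrix of fixed order with entries $O(C)$, which gives the first claim.

The bilinear algorithm of Cantor and Kaltofen~\cite{ck} multiplies polynomials of degree less than $d$ over any ring, without divisions, in $O(d\log d\log\log d)$ operations and depth $O(\log d)$. With one factor fixed, each of its multiplications is by a fixed integer of absolute value at most $Cd^{O(1)}$. This gives the second claim.
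\end{proof}

\begin{proposition}\label{yates_prop}
If a fixed matrix $A$ over a commutative ring has at most $q$ rows and at most $q$ columns, then $A^{\otimes k}$ can be applied to a vector with $O(kq^k)$ additions and multiplications by entries of $A$.
\end{proposition}
\begin{proof}
Apply $A$ along each of the $k$ coordinates in turn.
\end{proof}

\section{Ensemble computation with subtraction}\label{ens_sec}

\subsection{Shift spans and polynomial products}

We follow the terminology of~\cite{kh}. A \emph{pattern} is a non-empty subset $P$ of the image $I_w\times I_h$, and an \emph{ensemble} is a collection of patterns. The shift of a pattern is $P+s=\{(x,(y+s)\bmod h)\mid(x,y)\in P\}$. The \emph{shift span} of base patterns $P_0,\dots,P_{E-1}$ is
$$\Lens=\{P_e+s\mid e\in I_E,\ s\in I_h\}.$$
A \emph{run} of $P$ is a maximal subset of the form $\{x\}\times\{y,y+1,\dots,y'\}$. The total number of runs in the base patterns is always denoted by $V$.

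\begin{definition}
The complexity $\mupm(\Lens)$ is the least number of gates in a circuit that computes $\sum_{(x,y)\in P}u_{x,y}$ for every $P\in\Lens$. The complexity $\mu(\Lens)$ is defined in the same way with subtraction forbidden.
\end{definition}

The quantity $\mu$ is the ensemble computation complexity studied in~\cite{kh}. Associate with column $x$ the polynomial $F_x(z)=\sum_{y}u_{x,y}z^y$.

\begin{proposition}\label{poly_prop}
There are polynomials $W_{e,x}(z)$ of degree at most $h$, with at most $2V$ non-zero coefficients in total, all equal to $\pm1$, such that the sums (\ref{ht_eq}) are obtained with $O(Eh)$ gates from the coefficients of
\begin{equation}\label{poly_eq}
G_e(z)=\sum_{x\in I_w}W_{e,x}(z)F_x(z),\qquad e\in I_E .
\end{equation}
\end{proposition}
\begin{proof}
Put $W^\circ_{e,x}=\sum_{y\colon(x,y)\in P_e}z^{h-1-y}$ and $G^\circ_e=\sum_xW^\circ_{e,x}F_x$. A pixel $(x,y)\in P_e$ contributes $u_{x,y'}$ to the exponent $y'-y+h-1$. The sum over $P_e+s$ is therefore the sum of the at most two coefficients of $G_e^\circ$ whose exponents are congruent to $s-1$ modulo $h$. Now let $W_{e,x}=(1-z)W^\circ_{e,x}$. Each run leaves two terms in it, and the coefficients of $G_e^\circ$ are the prefix sums of those of $G_e$.
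\end{proof}

\subsection{Lower bounds}

The first bound uses Nechiporuk's argument for patterns with small intersections (see~\cite{js}).

\begin{proposition}\label{monotone_prop}
Let $w=h=E=n$ be prime and let the base patterns be graphs of functions $f_e$.
\begin{enumerate}
\item For $f_e(x)=ex\bmod n$ one has $\mu(\Lens)=n^2(n-1)$.
\item There are functions such that each difference $(f_{e+1}-f_e)\bmod n$ takes at most two values and $\mu(\Lens)\ge n^2(n-1)/\lceil\log_2n\rceil$.
\end{enumerate}
\end{proposition}
\begin{proof}
Without subtraction, a pattern of $n$ pixels is assembled by $n-1$ disjoint unions, each producing a different subset of it with at least two pixels. Two distinct lines over the field $\Z/n\Z$ have at most one common pixel, so they share none of these gates. This proves the first claim.

For the second, let $b=\lceil\log_2n\rceil$ and let $x_j$ be the $j$-th binary digit of $x$. Put $f_0=0$ and $f_{e+1}(x)=(f_e(x)+2^jx_j)\bmod n$, where $j=e\bmod b$. Then $f_{tb}(x)=tx\bmod n$. Hence $\Lens$ contains at least $n^2/b$ distinct lines, and the same argument applies.
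\end{proof}

Thus the bound $O(n^3/\log n)$ of~\cite{kh} cannot be improved under the hypothesis used in its proof. The second lower bound holds even with subtraction.

\begin{proposition}\label{count_prop}
For every integer $\sigma$ with $n\le\sigma\le n^2/2$ there are $n$ base patterns of $\sigma$ pixels each on an $n\times n$ image such that $\mupm(\Lens)=\Omega(n\sigma/\log n)$.
\end{proposition}
\begin{proof}
There are $\binom{n^2}{\sigma}^n\ge2^{n\sigma}$ choices of base patterns. A choice is determined by a circuit for its span together with the $n$ nodes that compute the base patterns. For $S\le n^3$, the number of circuits with at most $S$ gates and $n$ marked nodes is $2^{O((S+n)\log n)}$.
\end{proof}

\section{Thin products and Fourier matrices}\label{tools_sec}

\subsection{Thin matrix products}

Consider the product of a constant $N\times N'$ matrix $M$ over $R$ and an $N'\times K$ matrix $F$ of linear forms, where $K$ is small. The next lemma is Coppersmith's algorithm~\cite{cop}, combined with the count of non-zero terms due to Alman and Vassilevska Williams~\cite{avw}. We give the proof because we need it in transposed form, over a ring and with free parameters.

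\begin{lemma}\label{thin_lemma}
Let $0\le j\le m\le\ell$ be integers, $m\ge1$, and put
$$b=\Bigl\lfloor\sqrt{\tbinom\ell m}\Bigr\rfloor,\qquad N_0=b\,3^{\ell-m}.$$
Suppose $K\le4^m$, $N,N'\ge N_0$, and $M$ has at most $Z$ non-zero entries. Then $MF$ can be computed in
\begin{equation}\label{thin_eq}
O(\ell^2)\cdot\left(\frac{N+N'}{N_0}\,10^\ell+\frac{NN'}{N_0^2}\sum_{i\le m-j}\binom\ell i9^{\ell-i}+Z\sum_{i<j}\binom mi9^i\right)
\end{equation}
$R$-operations. Every constant is a signed sum of at most $2^\ell$ entries of $M$, and every path from an input to an output contains at most one multiplication by a constant.
\end{lemma}
\begin{proof}
We start from Sch\"onhage's identity~\cite{sch}. Its \emph{outer} variables are $\xi_r,\eta_s,\gamma_{rs}$ with $1\le r,s\le3$. Its \emph{inner} variables are $\gamma_0$ and $\xi_{rs},\eta_{rs}$ with $1\le r,s\le2$. Extend the last two arrays to $3\times3$ by setting $\xi_{r3}=\eta_{3s}=0$ for all $r,s$, and
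$$\xi_{3s}=-\xi_{1s}-\xi_{2s},\qquad\eta_{r3}=-\eta_{r1}-\eta_{r2}\qquad(r,s\le2).$$
Then $\sum_r\xi_{rs}=\sum_s\eta_{rs}=0$. For an indeterminate $\lambda$ it follows that
\begin{multline*}
\sum_{r,s=1}^3(\xi_r+\lambda\xi_{rs})(\eta_s+\lambda\eta_{rs})(\gamma_0+\lambda^2\gamma_{rs})
+\Bigl(\sum_r\xi_r\Bigr)\Bigl(\sum_s\eta_s\Bigr)(-\gamma_0)\\
\equiv\lambda^2\Bigl(\sum_{r,s=1}^3\xi_r\eta_s\gamma_{rs}+\gamma_0\sum_{r,s=1}^2\xi_{rs}\eta_{rs}\Bigr)\pmod{\lambda^3}.
\end{multline*}
Index the ten terms on the left by the nine pairs $rs$ and the symbol $0$.

Take the $\ell$-th tensor power. Its variables are indexed by words of length $\ell$, and its left side has the form $\sum_t\alpha_t(\xi)\beta_t(\eta)\chi_t(\gamma)$, where $t$ runs over $10^\ell$ words. In every monomial of the coefficient of $\lambda^{2\ell}$, the three words have the same set of inner positions. Keep only the words with exactly $m$ inner positions and set the other variables to zero. For each of the $\binom\ell m$ sets of inner positions, the coefficient of $\lambda^{2\ell}$ then describes the product of a square matrix $\gamma$ of order $3^{\ell-m}$ and a $3^{\ell-m}\times4^m$ matrix $\eta$. The entries of this product are the coefficients of the $\xi$ variables. Different sets use disjoint variables, so we can assign $b^2$ of them to the block products of an $N_0\times N_0$ matrix by an $N_0\times4^m$ matrix.

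After padding with zeros, cut $M$ into $N_0\times N_0$ tiles, and cut $F$ and $MF$ into bands of $N_0$ rows. Use the same assignment in all tiles and proceed in three steps.
\begin{enumerate}
\item For each band of $F$, compute all $\beta_t(\eta)$.
\item For each tile and each $t$ with $\chi_t(\gamma)\ne0$, multiply the corresponding $\beta_t(\eta)$ by the constant $\chi_t(\gamma)$. Add the result to accumulator $t$ of the corresponding band of $MF$.
\item For each band of $MF$, apply to its accumulators the transpose of the map $\xi\mapsto(\alpha_t(\xi))_t$. Take the coefficient of $\lambda^{2\ell}$ and add up the block products.
\end{enumerate}
The result is $MF$ by linearity. Steps 1 and 3 apply Kronecker powers of fixed matrices with entries $0,\pm1,\pm\lambda$. All degrees in $\lambda$ are $O(\ell)$, so by proposition~\ref{yates_prop} these steps take $O(\ell^210^\ell)$ additions and subtractions per band. Step 2 takes $O(\ell^2)$ operations per non-zero $\chi_t(\gamma)$.

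It remains to count these terms. The words $t$ with at most $m-j$ zeros, taken in every tile, give the second summand of (\ref{thin_eq}). A variable $\gamma_{t'}$ occurs in $\chi_t$ only if $t$ agrees with $t'$ outside the $m$ zeros of $t'$. For a fixed $t'$, exactly $\binom mi9^i$ such words $t$ have $m-i$ zeros. Every non-zero term with more than $m-j$ zeros can therefore be charged to a non-zero entry of $M$, which gives the third summand. Finally, each $\chi_t$ involves at most $2^\ell$ variables.
\end{proof}

\begin{corollary}\label{dense_cor}
If $K\ge2$ and $N,N'\ge10^5K^9$, then for any $M$ the product $MF$ takes $O(NN'\log^3K)$ $R$-operations. The constants are signed sums of $K^{O(1)}$ entries of $M$.
\end{corollary}
\begin{proof}
Take $m=\lceil\log_4K\rceil$, $\ell=10m$ and $j=0$. The number $\binom\ell m9^{\ell-m}$ is the largest term in the expansion of $(1+9)^\ell$. Hence $10^\ell/(4\ell+4)\le N_0^2\le10^\ell$, and in particular $N_0\le10^{5m}\le10^5K^9$. The bracket in (\ref{thin_eq}) is $O(\ell NN')$.
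\end{proof}

\subsection{Splitting a power of the Fourier matrix}

Let $p\in\{2,3\}$ and $q=p^a$. Let $\zeta$ be a primitive $q$-th root of unity and let $\Psi=(\zeta^{ij})_{i,j\in I_q}$. The next lemma uses the weight argument of~\cite{alman,kivva} and the observation, used in~\cite{dl}, that such splittings survive matrix products. What matters below is that the exponential rate in the rank bound does not depend on $a$.

\begin{lemma}\label{split_lemma}
Fix $p$, $a$ and $0<\theta\le1/4$. For $m\ge1$ and $D=q^m$ there is a decomposition
$$\Psi^{\otimes m}=S+UU'$$
over $\Z[\zeta]$ with the following properties.
\begin{enumerate}
\item Each column of $S$ has at most $D^{2(\ent(2\theta)+2\theta)}$ non-zero entries.
\item The matrices $U$ and $U'$ have sizes $D\times r$ and $r\times D$, where $r\le8aD\exp(-\theta^2m/2)$.
\item All entries of $S$, $U$ and $U'$ have norm $2^{O(m)}$.
\end{enumerate}
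\end{lemma}
\begin{proof}
First let $\Delta$ be a triangular $p\times p$ matrix. Call a word in $I_p^m$ \emph{typical} if the sum of its letters is within $\theta m$ of $(p-1)m/2$. By Hoeffding's inequality, the fraction of atypical words is at most $2\exp(-\theta^2m/2)$.

An entry of $\Delta^{\otimes m}$ can be non-zero only if one of its two index words dominates the other in every position. If both words are typical, they then differ in at most $2\theta m$ positions. By (\ref{entropy_eq}) and $p-1\le2$, the part of $\Delta^{\otimes m}$ in typical rows and columns has at most $2^{(\ent(2\theta)+2\theta)m}$ non-zero entries per column. The rest lies in atypical rows or atypical columns. It is therefore a sum of at most $4p^m\exp(-\theta^2m/2)$ products of a column by a row, with entries $0$, $1$ or entries of $\Delta^{\otimes m}$.

The radix-$p$ FFT writes $\Psi$ as a product of $a$ block-diagonal matrices, interleaved with permutation matrices and diagonal matrices of powers of $\zeta$. All the blocks are the Fourier matrix of order $p$. This is a Vandermonde matrix, and passing through the Newton basis of polynomials factors it into two triangular matrices. No division occurs, since the Newton polynomials are monic. Consequently $\Psi^{\otimes m}=A_1\cdots A_{2a}$, where each $A_i$, up to permuting rows and columns and scaling them by powers of $\zeta$, is a direct sum of $D/p^m$ copies of some $\Delta^{\otimes m}$.

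Thus $A_i=S_i+U_iU_i'$, where $S_i$ has the column sparsity found above and $U_i$ has at most $4D\exp(-\theta^2m/2)$ columns. Now
$$A_1\cdots A_{2a}=S_1\cdots S_{2a}+\sum_{i=1}^{2a}(S_1\cdots S_{i-1}U_i)(U_i'A_{i+1}\cdots A_{2a}).$$
Take the first product as $S$, and concatenate the bracketed factors to obtain $U$ and $U'$. Column sparsities multiply and $2^{am}\le D$, which proves the first claim. The second follows by adding the inner dimensions. The third holds because we multiplied a fixed number of matrices whose orders and entry norms are $2^{O(m)}$.
\end{proof}

\section{Shift-invariant ensembles}\label{main_sec}

\subsection{Parameters and digit representation}

Fix $0<\varepsilon\le1$. Let $\theta\in(0,1/4)$ be the solution of $\ent(2\theta)+2\theta=\varepsilon/8$, and put
\begin{equation}\label{param_eq}
g=\lceil40/\varepsilon\rceil,\qquad c=\lceil\log_2(8g/\theta^2)\rceil,\qquad a=gc,\qquad\delta=\frac{\theta^2}{5ga}.
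\end{equation}
Since $\theta=\Theta(\varepsilon/\log(2/\varepsilon))$, we have $\delta=\Theta(\varepsilon^4/\log^3(2/\varepsilon))$ with absolute constants. Also $\delta\le\varepsilon/200$. From here through theorem~\ref{main_thm}, implied constants may depend on $\varepsilon$.

For $p\in\{2,3\}$ set
$$q=p^a,\qquad L=p^{a-c},\qquad B=q-L=(p^c-1)L .$$
Let $m$ be the least integer with $B^{gm}>h$, and set
$$k=gm,\qquad D=q^m,\qquad T=(p^c-1)^k .$$
Exponents will be written with $k$ digits in base $B$, and the digits will be collected into $g$ groups of $m$.

\begin{proposition}\label{size_prop}
The following estimates hold.
\begin{enumerate}
\item $q^k=O(h^2)$, $\;T\le D=O(h^{\varepsilon/20})$, and $q^k=O(hD)$.
\item $q^k\exp(-\theta^2m/2)=O(h^{1-1.1\delta})$.
\end{enumerate}
\end{proposition}
\begin{proof}
By minimality of $m$ we have $B^k=O(h)$. From $q\le2B\le B^2$ it follows that $q^k=O(h^2)$ and $D=q^{k/g}=O(h^{\varepsilon/20})$. Since $p^{ck}=D$, we also get $T\le D$ and $(q/B)^k\le2^k\le D$.

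For the second claim, the choice of $c$ gives
$$\frac qB=1+\frac1{p^c-1}\le\exp(2p^{-c})\le\exp\Bigl(\frac{\theta^2}{4g}\Bigr).$$
Hence $q^k\exp(-\theta^2m/2)\le B^k\exp(-\theta^2k/(4g))$. It remains to use $k\ge\ln h/(a\ln3)$ and $5/(4\ln3)>1.1$.
\end{proof}

The second estimate says that the padding from $B$ to $q$ uses up at most half of the exponential saving in lemma~\ref{split_lemma}. Such a small padding leaves room only for short factors, so the columns of the image have to be cut into pieces.

Replace each monomial $z^y$ of $W_{e,x}$ by $z_1^{y_1}\cdots z_k^{y_k}$, where $y=\sum_iy_iB^{i-1}$ and $y_i\in I_B$. Call the result $\widetilde W_{e,x}$. In the exponents of $F_x$, write each digit further as $y_i=L\tau_i+y_i'$ with $\tau_i\in I_{p^c-1}$ and $y_i'\in I_L$. There are $T$ possible words $\tau$. With $\langle\tau\rangle=L\sum_i\tau_iB^{i-1}$ we obtain
$$F_x(z)=\sum_\tau z^{\langle\tau\rangle}\widetilde F_{x,\tau}\bigl(z,z^B,\dots,z^{B^{k-1}}\bigr),$$
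where $\widetilde F_{x,\tau}$ has degree less than $L$ in every variable and its coefficients are pixels or zeros.

\begin{proposition}\label{lift_prop}
The polynomials $\widetilde G_{e,\tau}=\sum_x\widetilde W_{e,x}\widetilde F_{x,\tau}$ have degree less than $q$ in every variable, and
$$G_e(z)=\sum_\tau z^{\langle\tau\rangle}\widetilde G_{e,\tau}\bigl(z,z^B,\dots,z^{B^{k-1}}\bigr).$$
\end{proposition}
\begin{proof}
Each degree is at most $(B-1)+(L-1)<q$, and the substitution $z_i\mapsto z^{B^{i-1}}$ is a ring homomorphism.
\end{proof}

\subsection{Building the circuit}

A polynomial of degree less than $q$ in each of $k$ variables is determined by its values at the $k$-tuples of $q$-th roots of unity. The evaluation matrix is $\Psi^{\otimes k}=\Phi^{\otimes g}$, where $\Phi=\Psi^{\otimes m}$. Index the evaluation points by $\nu=(\nu_1,\dots,\nu_g)\in I_D^g$, and mark vectors of values with a hat. We need to compute
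\begin{equation}\label{values_eq}
\widehat G_{e,\tau}(\nu)=\sum_x\widehat W_{e,x}(\nu)\,\widehat F_{x,\tau}(\nu).
\end{equation}
Let $\Phi=S+UU'$ be the decomposition of lemma~\ref{split_lemma}, with inner dimension $r$. Write $\nu_{-i}$ for $\nu$ with its $i$-th entry removed.

\begin{proposition}\label{pattern_prop}
There are constants $W^0_{e,x}(\nu)$ and $W^i_{e,x}(\rho,\nu_{-i})$ in $\Z[\zeta]$, of norm $h^{O(1)}$, such that
\begin{equation}\label{pattern_eq}
\widehat W_{e,x}(\nu)=W^0_{e,x}(\nu)+\sum_{i=1}^g\sum_{\rho=1}^rU(\nu_i,\rho)\,W^i_{e,x}(\rho,\nu_{-i}).
\end{equation}
The number of triples $(e,x,\nu)$ with $W^0_{e,x}(\nu)\ne0$ is $O(Vh^{\varepsilon/2})$.
\end{proposition}
\begin{proof}
Replacing the factors $\Phi$ by $S$ one at a time gives
$$\Phi^{\otimes g}=S^{\otimes g}+\sum_{i=1}^gS^{\otimes(i-1)}\otimes UU'\otimes\Phi^{\otimes(g-i)} .$$
Identify $\widetilde W_{e,x}$ with its coefficient vector, and define
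$$W^0_{e,x}=S^{\otimes g}\,\widetilde W_{e,x},\qquad W^i_{e,x}=\bigl(S^{\otimes(i-1)}\otimes U'\otimes\Phi^{\otimes(g-i)}\bigr)\widetilde W_{e,x}.$$
This proves (\ref{pattern_eq}). The norms are at most $(h+1)2^{O(m)}=h^{O(1)}$. By the choice of $\theta$, a column of $S^{\otimes g}$ has at most $D^{g\varepsilon/4}=(q^k)^{\varepsilon/4}=O(h^{\varepsilon/2})$ non-zero entries. The vectors $\widetilde W_{e,x}$ have at most $2V$ non-zero entries in total.
\end{proof}

\begin{lemma}\label{multiple_lemma}
Suppose $w,E\ge h^\varepsilon$ and $h$ is sufficiently large in terms of $\varepsilon$. Then the coefficients of all polynomials $q^kG_e$ are computed by a circuit with $O(Vh^\varepsilon+wEh^{1-\delta})$ gates.
\end{lemma}
\begin{proof}
We first count $\Z[\zeta]$-operations.

\emph{Evaluation.} By proposition~\ref{yates_prop}, all values $\widehat F_{x,\tau}(\nu)$ take $O(wTkq^k)$ operations.

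\emph{Sparse part.} Substitute (\ref{pattern_eq}) into (\ref{values_eq}). Each non-zero $W^0_{e,x}(\nu)$ requires one multiplication and one addition for each $\tau$. The total is $O(Vh^{\varepsilon/2}T)=O(Vh^{0.55\varepsilon})$.

\emph{Low-rank parts.} Fix a triple $(i,\rho,\nu_{-i})$. Its contribution to $\widehat G_{e,\tau}(\nu)$ is
$$U(\nu_i,\rho)\sum_xW^i_{e,x}(\rho,\nu_{-i})\,\widehat F_{x,\tau}(\nu).$$
The coefficients inside the sum depend neither on $\nu_i$ nor on $\tau$. These sums therefore form the product of one constant $E\times w$ matrix and a $w\times K$ matrix of forms, whose $K=DT$ columns are indexed by $(\nu_i,\tau)$. By proposition~\ref{size_prop}, $K=O(h^{\varepsilon/10})$, so $10^5K^9\le h^\varepsilon\le\min(w,E)$ for large $h$. Corollary~\ref{dense_cor} gives the product in $O(wE\log^3h)$ operations. Scaling by $U(\nu_i,\rho)$ and accumulating take $O(EK)=O(wE)$ more. The number of triples is
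$$grD^{g-1}\le8ag\,q^k\exp(-\theta^2m/2)=O(h^{1-1.1\delta}),$$
so all low-rank parts take $O(wEh^{1-1.1\delta}\log^3h)$ operations.

\emph{Interpolation.} Let $\overline\Psi=(\zeta^{-ij})$, so that $\overline\Psi\Psi$ is $q$ times the identity. Applying $\overline\Psi^{\otimes k}$ to the values (\ref{values_eq}) gives the coefficients of $q^k\widetilde G_{e,\tau}$. Proposition~\ref{lift_prop} assembles $q^kG_e$ from them. This takes $O(ETkq^k)$ operations.

Since $w+E\le2wEh^{-\varepsilon}$ and $Tq^k=O(h^{1+\varepsilon/10})$, evaluation and interpolation together cost $O(wEh^{1-0.9\varepsilon}\log h)$. All constants have norm $h^{O(1)}$, so by proposition~\ref{ring_prop} each operation takes $O(\log h)$ gates. The slack in the exponents absorbs the logarithms. The final forms have integer coefficients, so they appear as the coordinates of the results at the basis element $1$.
\end{proof}

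\subsection{Complexity bound}

The factor $q^k$ is removed by using two coprime radices, as in~\cite{ck}. This gives the main theorem.

\begin{theorem}\label{main_thm}
For every $0<\varepsilon\le1$ there are constants $\delta=\Theta(\varepsilon^4/\log^3(2/\varepsilon))$ and $C_\varepsilon$ with the following property. Let $\Lens$ be the shift span of any $E$ base patterns with $V$ runs in total on an image of width $w$ and height $h$. If $w,E\ge h^\varepsilon$, then
$$\mupm(\Lens)\le C_\varepsilon\bigl(Vh^\varepsilon+wEh^{1-\delta}\bigr).$$
\end{theorem}
\begin{proof}
Take $\delta$ from (\ref{param_eq}). For bounded $h$, direct summation takes at most $wEh^2=O(wE)$ gates. For large $h$, apply lemma~\ref{multiple_lemma} with $p=2$ and with $p=3$. We obtain the coefficients of $Q_2G_e$ and $Q_3G_e$, where $Q_p=O(h^2)$ is a power of $p$. Choose integers $b_2,b_3$ of absolute value $O(h^2)$ with $b_2Q_2+b_3Q_3=1$. Each of the $O(Eh)$ coefficients of the polynomials $G_e$ is then recovered with $O(\log h)$ gates. Since $Eh\log h=O(wEh^{1-\delta})$, proposition~\ref{poly_prop} completes the proof.
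\end{proof}

\begin{corollary}\label{threshold_cor}
Let $\sigma(n)$ be an integer with $n\le\sigma(n)\le n^2/2$. Let $\mathcal M(n)$ be the maximum of $\mupm(\Lens)$ over the shift spans of $n$ base patterns with at most $\sigma(n)$ pixels each on an $n\times n$ image. Then $\mathcal M(n)=O(n^{3-\delta})$ for some $\delta>0$ if and only if $\sigma(n)=O(n^{2-\varepsilon})$ for some $\varepsilon>0$.
\end{corollary}
\begin{proof}
If $\sigma(n)=O(n^{2-\varepsilon})$, then $V=O(n^{3-\varepsilon})$, and we apply theorem~\ref{main_thm} with $\varepsilon/2$. Conversely, if $\mathcal M(n)=O(n^{3-\delta})$, then proposition~\ref{count_prop} gives $\sigma(n)=O(n^{2-\delta}\log n)$.
\end{proof}

\subsection{Function graphs and patterns with few runs}

When the base patterns have a bounded number of runs per column on average, the problem reduces directly to a sparse thin product. The resulting exponent is much better than the one given by (\ref{param_eq}).

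\begin{theorem}\label{graph_thm}
Let $\Lens$ be the shift span of $n$ base patterns with $V=O(n^2)$ runs in total on an $n\times n$ image. Then $\mupm(\Lens)=O(n^{2.99})$. In particular, this holds for the graphs of any $n$ functions $I_n\to I_n$.
\end{theorem}
\begin{proof}
We may assume that $n$ is large. Let $m$ be the largest multiple of $50$ with $2^{33m}\le n$, so that $2^{33m}=\Theta(n)$. Put $K=4^m$, $N=2^mn$ and $v=z^K$. Every residue modulo $K$ has a unique form $2^mi+i'$ with $i,i'\in I_{2^m}$. The polynomials of proposition~\ref{poly_prop} can therefore be written as
$$W_{e,x}(z)=\sum_{i,i'}z^{2^mi+i'}M_{(e,i),(x,i')}(v),\qquad z^{i'}F_x(z)=\sum_{\kappa\in I_K}z^\kappa F_{(x,i'),\kappa}(v).$$
Here $M$ is a constant $N\times N$ matrix over $\Z[v]$ with $Z=O(n^2)=O(N^24^{-m})$ non-zero entries, and $F$ is an $N\times K$ matrix of forms. All degrees in $v$ are $O(n/K)$. Since
$$G_e(z)=\sum_{i,\kappa}z^{2^mi+\kappa}(MF)_{(e,i),\kappa}(z^K),$$
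the polynomials $G_e$ are obtained from $MF$ with $O(nN)=O(n^{2+1/33})$ gates.

Apply lemma~\ref{thin_lemma} with $\ell=20m$ and $j=0.26m$. The terms of both sums in (\ref{thin_eq}) increase with the summation index. We use (\ref{entropy_eq}) and the numerical inequalities
\begin{align*}
65.956<20\,\ent(0.05)+19\log_29&<66, & 20\log_210&<66.44,\\
20\,\ent(0.037)+19.26\log_29&<65.621, & \ent(0.26)+0.26\log_29&<1.651 .
\end{align*}
The first of them gives $N_0\le2^{33m}\le N$ and $N_0^2=\Omega(2^{65.956m}/m)$. Recall also that $N\ge2^{34m}$. Up to factors polynomial in $m$, the three summands of (\ref{thin_eq}) are then at most
$$N2^{33.462m}\le N^22^{-0.538m},\qquad N^22^{-0.335m},\qquad N^22^{-0.349m}.$$
By the last sentence of the lemma, all intermediate degrees in $v$ are $O(n/K)$ and all constants have norm $n^{O(1)}$. By proposition~\ref{ring_prop}, one operation takes $(n/K)\log^{O(1)}n$ gates. As $N^2=n^2K$, the total is
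$$n^3\,2^{-0.335m}\log^{O(1)}n=O\bigl(n^{3-0.335/33}\log^{O(1)}n\bigr)=O(n^{2.99}).\qedhere$$
\end{proof}

For slowly varying functions, ordinary matrix multiplication gives a further saving. We state this in the wider model that also permits multiplication by complex constants. Let $\omega$ be the exponent of matrix multiplication over $\mathbb C$.

\begin{proposition}\label{slow_prop}
Suppose the functions $f_0,\dots,f_{n-1}\colon I_n\to I_n$ satisfy $\sum_e|f_{e+1}(x)-f_e(x)|=O(n)$ uniformly in $x$. For every $\varepsilon>0$, the sums (\ref{ht_eq}) over their graphs take $O(n^{(3+\omega)/2+\varepsilon})$ additions and multiplications by complex constants.
\end{proposition}
\begin{proof}
As in proposition~\ref{poly_prop}, it is enough to compute $G_e^\circ=\sum_xz^{n-1-f_e(x)}F_x$. Let $K=\lceil\sqrt n\rceil$ and write $n-1-f_e(x)=Kj+i$ with $i,j\in I_K$. Split the indices $e$ into at most $K$ intervals $J$ of length at most $K$. Let $n_J\ge n$ be the number of pairs $(x,j)$ that occur for $e\in J$. If $f_e(x)$ has variation $d$ on $J$, then $j$ takes at most $d/K+2$ values there. Hence $\sum_Jn_J=O(nK)$.

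Write $F_x=\sum_\kappa z^{K\kappa}F_{x,\kappa}$ with $\deg F_{x,\kappa}<K$ and $F_{x,\kappa}=0$ for $\kappa\notin I_K$. The polynomials $G^\circ_e$ with $e\in J$ are assembled from the product of a $|J|\times n_J$ matrix with entries $0$ or $z^i$ and the $n_J\times2K$ matrix with entries $F_{x,\kappa-j}$. Evaluate this product at the $2K$-th roots of unity. Evaluation of all $F_{x,\kappa}$, interpolation and assembly take $O(n^2\log n)$ operations in total. At each of the $2K$ points there remain $O(n_J/K)$ products of $K\times K$ matrices. Summing over $J$ gives $O(nK\cdot K^{\omega+\varepsilon})$ operations.
\end{proof}

With the bound $\omega\le9/4$ from the preprint~\cite{omega}, the exponent in proposition~\ref{slow_prop} is at most $21/8+\varepsilon$. The hypothesis holds for every family that is monotone in $e$, including the digital straight lines.

\section{Discussion}\label{disc_sec}

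The cyclic form of (\ref{ht_eq}) is only a convenience. Ordinary shifts reduce to it by padding the image with $h$ zero rows. The proofs of both theorems use only the number and the magnitude of the non-zero coefficients of $W_{e,x}$. They therefore also cover base patterns with integer weights of absolute value $h^{O(1)}$, provided that $V$ counts pixels.

Summation schemes such as those of~\cite{brady,kh,nik} save work by finding subpatterns common to many patterns. The lines over $\Z/n\Z$ in proposition~\ref{monotone_prop} have no common subpattern of even two pixels, and theorem~\ref{graph_thm} applies equally to every other family of graphs with this property. Shift invariance and sparsity are enough for a polynomial saving. The price is cancellation, so the circuits do not carry over to operations without inverses, such as the maximum.

The results are asymptotic. The radix $q$ in (\ref{param_eq}) is enormous, and we do not suggest any of these circuits as a practical algorithm. We also obtain no new bound on the additions-only complexity of digital straight lines themselves.

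The main open question is quantitative. For $n$ base patterns with $n^{2-\varepsilon}$ pixels each, the optimal exponent lies between $3-\varepsilon$ and $3-\Omega(\varepsilon^4/\log^3(2/\varepsilon))$. For arbitrary function graphs it lies between $2$ and $2.99$. It would be interesting to know whether the saving can be made linear in $\varepsilon$.

\begin{thebibliography}{99}
\small
\bibitem{alman} J.~Alman. Kronecker products, low-depth circuits, and matrix rigidity. Proc.\ STOC, 2021.
\bibitem{avw} J.~Alman, V.~Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
\bibitem{aw} J.~Alman, R.~Williams. Probabilistic rank and matrix rigidity. Proc.\ STOC, 2017.
\bibitem{brady} M.~Brady. A fast discrete approximation algorithm for the Radon transform. SIAM J.\ Comput.\ 27(1), 107--119, 1998.
\bibitem{ck} D.~Cantor, E.~Kaltofen. On fast multiplication of polynomials over arbitrary algebras. Acta Informatica 28, 693--701, 1991.
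\bibitem{cimy} T.~M.~Chan, R.~Itakura, Z.~Ma, Y.~Yu. 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012, 2026.
\bibitem{cop} D.~Coppersmith. Rapid multiplication of rectangular matrices. SIAM J.\ Comput.\ 11(3), 467--471, 1982.
\bibitem{dl} Z.~Dvir, A.~Liu. Fourier and circulant matrices are not rigid. Theory of Computing 16, 2020. arXiv:1902.07334.
\bibitem{js} S.~Jukna, I.~Sergeev. Complexity of linear Boolean operators. Found.\ Trends Theor.\ Comput.\ Sci.\ 9(1), 1--123, 2013.
\bibitem{kn} D.~Kazimirov, D.~Nikolaev. A high-accuracy fast Hough transform with linear-log-cubed computational complexity for arbitrary-shaped images. arXiv:2509.00231, 2025.
\bibitem{khlow} T.~M.~Khanipov. Computational complexity lower bounds of certain discrete Radon transform approximations. arXiv:1801.01054, 2018.
\bibitem{kh} T.~M.~Khanipov. Ensemble computation approach to the Hough transform. arXiv:1802.06619, 2018.
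\bibitem{kivva} B.~Kivva. Improved upper bounds for the rigidity of Kronecker products. Proc.\ MFCS, 2021.
\bibitem{nik} D.~Nikolaev, E.~Ershov, A.~Kroshnin, E.~Limonova, A.~Mukovozov, I.~Faradzhev. On a fast Hough/Radon transform as a compact summation scheme over digital straight line segments. Mathematics 11(15), 2023.
\bibitem{omega} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem{sch} A.~Sch\"onhage. Partial and total matrix multiplication. SIAM J.\ Comput.\ 10(3), 434--455, 1981.
\bibitem{ham} Text-to-pattern Hamming distances in time $O(n^{3/2-\epsilon})$. arXiv:2612.33667, 2026.
\end{thebibliography}

\end{document}
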